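# The Price of Ramping Constraints in the Smart (Meshed) Grid

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scheduler that learns from past wind must also respect the speed of its generators. Narayanaswamy, Garg and Jayram bounded its regret against the best fixed schedule by a multiple of $\Delta\log T$, where $\Delta$ is the ramp time of the slowest generator and $T\ge\Delta$ is the horizon. We determine how far this can be improved on a DC network. For $N$ identical generators with a fixed, strictly convex quadratic cost, and imbalances settled at each site, the minimax regret over networks with at most $k$ congestible loops is
$$\Theta\Big(N\log(1+T)+N\Delta\log\big(2+\min\{k,N,T/\Delta\}\big)\Big).$$
Ramping thus costs an additive term independent of $T$ on radial networks, but multiplies the logarithm on sufficiently large meshed ones. The lower bound uses an explicit network of Wheatstone bridges and holds for randomized algorithms. The matching algorithm is deterministic and averages the dispatch over a distribution of congestion prices. For linear generation costs the logarithms become square roots, and our bounds match up to a factor $O(\sqrt{\log(2+T/\Delta)})$.

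**Categories and Subject Descriptors:** G.1.6 [Optimization]: Convex programming

**General Terms:** Economic dispatch, Ramping constraints, Minimax regret, Online convex optimization

## 1. INTRODUCTION

Wind power varies faster than thermal generators can follow, and it is hard to predict. Online convex optimization [14] offers schedules that need no prediction and still compete with the best fixed generation levels in hindsight. For quadratic generation costs, the excess cost, or regret, grows only as $\log T$ over $T$ slots [6].

Narayanaswamy, Garg and Jayram [10] added ramping constraints to this theory. Their Theorems 3 and 4 multiply the $\log T$ bound by the inverse ramp rate of the slowest generator. They treat a microgrid without line limits and remark that their results adapt to general grids. Three questions follow. (i) Must the ramp time multiply $\log T$? (ii) Must the slowest generator determine the regret of the whole fleet? (iii) Do the answers depend on the grid?

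We answer these questions for DC networks whose generators share an output range and a cost curve. The deciding quantity is the number $k$ of *congestible loops*: the largest number of flow-limited lines that can be removed without disconnecting the network. For strictly convex quadratic costs we prove the following.

- If $k=0$, as in every radial network, regret $O(N\log(1+T)+\sum_i\Delta_i)$ is achievable, where $\Delta_i$ is the ramp time of generator $i$. This is optimal in the setting of [10], which has no line limits.
- If imbalances are settled site by site, some network with at most $k$ congestible loops forces regret $\Omega(N\Delta\log(2+\min\{k,N,T/\Delta\}))$. With one loop, a single slow generator can already force $\Omega(N\Delta)$.
- A deterministic algorithm meets this bound on every such network, apart from the unavoidable $N\log(1+T)$ term.
- If imbalances are pooled and settled at one price, the ramping penalty is $O(N\Delta)$ on every network. The extra logarithm therefore needs both loops and local settlement.

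### 1.1 Need for bounds that depend on the network

Two guarantees follow readily from later work. Wang, Wan, Yang and Zhang [13] study a budget on total Euclidean movement, using gradient descent with a shifted step size. A shift large enough to enforce every ramp limit gives regret $O(N^{3/2}\Delta+N\log(1+T))$. Slowing the learner by a factor $\Delta$, in the spirit of the mini-batching in [4], gives $O(N\Delta\log(2+T/\Delta))$. Neither guarantee uses the network. Our ramping term replaces the factor $\sqrt N$ in the first by $\log(2+\min\{k,N\})$.

The closest lower bound we know is due to Li and Zhang [8]. They show that a switching *cost* multiplies the logarithm in the interval regret for strongly convex losses, already in one dimension. Their adversary repeats each loss over a block of slots, as ours does. Their argument needs movement to be charged, however, and Theorem 2 rules out such a product for a hard ramp limit on a box. Badiei, Li and Wierman [2] study hard ramp limits, but with lookahead and a moving comparator. We know of no earlier matching bounds for the static regret of ramp-limited scheduling on networks.

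## 2. RESEARCH METHODOLOGY AND CONTRIBUTIONS

With quadratic costs, the best schedule in hindsight moves at speed about $1/t$ per generator on average. A ramp limit therefore seems harmless after $\Delta$ slots. Without congestible loops, a flow decomposition shows that this average speed also bounds the speed of every individual generator.

Kirchhoff's voltage law changes the picture. A loop can act as a lever, so that a small shift of the whole fleet requires a full swing of one generator. Our lower bound builds levers in many orthogonal directions, with the $j$-th allowing a shift of order $1/j$. The adversary uses each lever once, for about $\Delta$ slots, and gains about $N\Delta/j$ from it.

For the upper bound we attach a Lagrange multiplier, or congestion price, to each loop. For fixed multipliers the dispatch is as stable as on a radial network. The optimal multipliers can change abruptly, so we average over a log-concave distribution of them. The average is exactly feasible, and the cost of averaging is controlled by the dimension $k$.

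Section 3 gives the model, and Section 4 treats the two cases with an additive penalty. Sections 5 and 6 prove the lower and upper bounds for meshed networks. Two lemmas are proved in the appendix.

## 3. MODEL DESCRIPTION

**Network.** The network is a connected graph whose lines have positive susceptances. A root bus represents the main grid and absorbs the net injection. There are $N$ generators at non-root buses, and several may share a bus. Generator $i$ injects $\theta_i\in[-1,1]$, measured from its day-ahead level.

We use the DC model. The root has angle zero, the flow on a line is its susceptance times the difference of its end angles, and the net outflow at every non-root bus equals the injection there. The flow on line $e$ is then a linear function $\pi_e(\theta)$. A *limited* line has a compact interval $I_e$ with $0$ in its interior. The feasible set is
$$K=\{\theta\in[-1,1]^N:\ \pi_e(\theta)\in I_e\text{ for every limited line }e\}.$$
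Line limits apply to scheduled generation. Imbalances enter through the cost only.

**Cost.** For a fixed $\sigma\in[0,1]$, the cost in slot $t$ is
$$C_t(\theta)=\tfrac\sigma2\|\theta\|_2^2+\phi_t(\theta),$$
where $\phi_t$ is convex and has all its subgradients in $[-1,1]^N$. Two cases are of particular interest:
$$\text{pooled settlement: }\ \phi_t(\theta)=\Big|x_t-\sum_i\theta_i\Big|,\qquad \text{local settlement: }\ \phi_t(\theta)=\sum_i|x_{t,i}-\theta_i|.$$
Here $x$ denotes net load. Both come from the cost $a\theta^2+b\theta+c+\lambda^{buy}(x-\theta)^+-\lambda^{sell}(\theta-x)^+$ of [10], on taking $a=\sigma/2$, $\lambda^{buy}=b+1$, $\lambda^{sell}=b-1$ and dropping terms independent of $\theta$. Our lower bounds use only these two cases, so the adversary controls only the net loads.

**Ramping and regret.** The algorithm knows the network and all parameters. It chooses $\theta_t\in K$ before seeing $C_t$, subject to
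$$|\theta_{t+1,i}-\theta_{t,i}|\le1/\Delta_i .$$
The $\Delta_i$ are positive integers, $\Delta=\max_i\Delta_i\le T$, and $\theta_1\in K$ is unrestricted. The regret is
$$R_T=\sum_{t=1}^TC_t(\theta_t)-\min_{u\in K}\sum_{t=1}^TC_t(u).$$

Our algorithms are deterministic. Our lower bounds apply to the expected regret of randomized algorithms on sequences fixed in advance. Constants in $O,\Omega,\Theta$ depend only on $\sigma$. We write
$$n_*=\min\{k,N,T/\Delta\},\qquad \rho(T)=\begin{cases}\ln(1+T)&\text{if }\sigma>0,\\ \sqrt T&\text{if }\sigma=0.\end{cases}$$

## 4. GENERATOR SCHEDULING: AN ADDITIVE RAMPING PENALTY

### 4.1 Reducing the cost to prices

For a price vector $p_t\in[-1,1]^N$, put
$$c_t(\theta)=\tfrac\sigma2\|\theta\|_2^2-\langle p_t,\theta\rangle .$$
On the cube, $\|\nabla c_t\|_\infty\le2$.

For upper bounds, choose $-p_t\in\partial\phi_t(\theta_t)$. Then $C_t(\theta_t)-C_t(u)\le c_t(\theta_t)-c_t(u)$, so it suffices to handle every price sequence.

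For lower bounds, we construct random prices and a random $u\in K$. We then bound $\mathbb E\sum_t(c_t(\theta_t)-c_t(u))$ from below for every deterministic algorithm that sees past prices. To see that this suffices, draw net loads $x_{t,i}\in\{\pm1\}$ with means $p_{t,i}$, using fresh randomness in each slot. Since $|x_{t,i}-\theta_i|=1-x_{t,i}\theta_i$, the expected cost difference under local settlement equals that under $c_t$. An algorithm that sees the prices can simulate these draws, and averaging removes its randomness. If all coordinates of $p_t$ are equal, drawing $x_t\in\{\pm N\}$ does the same for pooled settlement.

### 4.2 Relaxing the voltage law

Give each unlimited line a compact interval $I_e$ that contains $\pi_e([-1,1]^N)$ and has $0$ in its interior. Represent generator $i$ by an arc from the root to its bus, carrying $\theta_i\in[-1,1]$. Let $P$ be the polytope of circulations $(\theta,f)$ in this enlarged graph with line flows $f_e\in I_e$. Thus $P$ enforces conservation and limits, but not the voltage law.

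Fix a set $J$ of $k$ limited lines whose removal leaves the network connected, and put
$$A(\theta,f)=(f_e-\pi_e(\theta))_{e\in J}\in\mathbb R^k.$$
Then
$$K=\{\theta:\ (\theta,f)\in P\text{ and }A(\theta,f)=0\text{ for some }f\}.\tag{1}$$
For one inclusion, take $f=\pi(\theta)$. For the other, $f-\pi(\theta)$ is a circulation on the lines that vanishes on $J$. By maximality of $J$, no other limited line lies on a cycle avoiding $J$. The circulation therefore vanishes on every limited line.

**Lemma 1.** *Let $Q(\theta)=\frac12\sum_iw_i\theta_i^2+(\text{linear})$ with all $w_i>0$, and let $\kappa$ be linear in $(\theta,f)$. Let $q(\theta)$ be smooth, with $\|\nabla q\|_\infty\le\gamma$ on the cube. Over the set $P$, or over $K$ with $f$ absent, let $(\theta,f)$ minimize $Q+\kappa$ and let $(\theta',f')$ minimize $Q+q+\kappa$. Then:*

*(a) $\min(Q+q+\kappa)\ge\min(Q+\kappa)+q(\theta)-\sum_i\gamma^2/(2w_i)$.*

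*(b) If all $w_i=w$, then $\|\theta'-\theta\|_2\le\gamma\sqrt N/w$.*

*(c) If the set is $P$, then $|\theta_i'-\theta_i|\le2\gamma/w_i$ for every $i$.*

**Proof.** Put $d=\theta'-\theta$. Moving from the first minimizer to the second raises $Q+\kappa$ by at least $\frac12\sum_iw_id_i^2$ and lowers $q$ by at most $\gamma\sum_i|d_i|$. This gives (a). Adding the two first-order optimality conditions gives $w\|d\|_2^2\le-\langle\nabla q(\theta'),d\rangle$, hence (b).

Part (c) is a ripple argument in the style of Granot and Veinott [5]. Decompose the circulation $(\theta',f')-(\theta,f)$ into simple cycles whose signs agree with it. If $d_i\ne0$, some such cycle $\chi$ contains generator arc $i$. It contains at most two generator arcs, since all of them meet the root. For small $\epsilon>0$, both $(\theta,f)+\epsilon\chi$ and $(\theta',f')-\epsilon\chi$ lie in $P$. Adding the optimality conditions in these two directions gives $\sum_jw_j|d_j|\le2\gamma$, where $j$ ranges over the generator arcs of $\chi$. ∎

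Our algorithms build on the regularized leader. Given weights $w_{0,i}>0$, define
$$F_t(\theta)=\tfrac12\sum_iw_{0,i}\theta_i^2+\sum_{s=1}^tc_s(\theta),\qquad w_{t,i}=w_{0,i}+\sigma t,\qquad z_t=\arg\min_KF_t .$$
We write $w_t$ when the weights are equal, and $Q^*=\min_KQ$ for any function $Q$. The *excess* of a schedule in slot $t$ is $\delta_t=c_t(\theta_t)-(F_t^*-F_{t-1}^*)$. Since $F_0^*=0$ and $F_T^*\le F_T(u)$ for $u\in K$,
$$R_T\le\tfrac12\sum_iw_{0,i}+\sum_{t=1}^T\delta_t.\tag{2}$$
By Lemma 1(a), the choice $\theta_t=z_{t-1}$ has
$$\delta_t\le\sum_i2/w_{t-1,i}.\tag{3}$$

### 4.3 Networks without congestible loops

**Theorem 2.** *If $k=0$, some algorithm has $R_T=O(N\rho(T)+\sum_i\Delta_i)$. If no line is limited, every algorithm has worst-case regret $\Omega(N\rho(T)+\sum_i\Delta_i)$, under either form of settlement.*

**Proof.** Take $w_{0,i}=4\Delta_i$ if $\sigma>0$, and $w_{0,i}=4\Delta_i+\sqrt T$ if $\sigma=0$. Play $\theta_t=z_{t-1}$. By (1), $K$ is the projection of $P$. Lemma 1(c) therefore gives $|z_{t,i}-z_{t-1,i}|\le4/w_{t-1,i}\le1/\Delta_i$. The regret bound follows from (2) and (3).

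For the lower bound, let $\varepsilon$ be a fair sign and take $p_t=u=\varepsilon\mathbf 1$ in every slot. With $v=\varepsilon\theta_{t,i}$, generator $i$ contributes
$$(1-v)\big(1-\sigma(1+v)/2\big)\ge(1-v)^2/2$$
to $c_t(\theta_t)-c_t(u)$. With probability at least $1/2$ we have $\varepsilon\theta_{1,i}\le0$, and then $v\le1/2$ in the first $\lceil\Delta_i/2\rceil$ slots. The expected regret is thus at least $\sum_i\Delta_i/32$.

The term $N\rho(T)$ is classical (see [1]), and we recall an argument. For $\sigma=0$, prices $\varepsilon_t\mathbf 1$ with independent fair signs give regret $N\,\mathbb E|\sum_t\varepsilon_t|=\Omega(N\sqrt T)$. For $\sigma>0$, draw $\eta$ uniformly from $[-1,1]$, and then independent signs $\varepsilon_t$ of mean $\eta$. Put $p_t=\sigma\varepsilon_t\mathbf 1$ and $u=\eta\mathbf 1$. The expected posterior variance of $\eta$ after $t-1$ signs is $2/(3(t+1))$. Hence slot $t$ contributes $\frac\sigma2\mathbb E\|\theta_t-u\|_2^2\ge\sigma N/(3(t+1))$. ∎

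### 4.4 Pooled settlement

**Theorem 3.** *Under pooled settlement, every network admits an algorithm with $R_T=O(N\rho(T)+N\Delta)$.*

**Proof.** We use the mean of a perturbed leader [7]. Take equal weights, with $w_0=4\Delta$ if $\sigma>0$ and $w_0=4\Delta+\sqrt T$ if $\sigma=0$. Here $\sum_{s\le t}p_s=S_t\mathbf 1$ for a scalar $S_t$. With $\zeta$ uniform on $[-w_0,w_0]$, play
$$\theta_{t+1}=\mathbb E_\zeta\arg\min_{\theta\in K}\Big(F_t(\theta)-\zeta\sum_i\theta_i\Big).$$

The minimizer is the Euclidean projection of $\frac{S_t+\zeta}{w_t}\mathbf 1$ onto $K$, and the scalar $(S_t+\zeta)/w_t$ is uniform on an interval. Multiply the intervals for $t-1$ and $t$ by $w_t$. Both then have length at least $2w_0$, and corresponding endpoints differ by at most $1+\sigma(t-1+w_0)/w_{t-1}\le2$. The two densities are therefore within $4/w_0\le1/\Delta$ in $L^1$, which proves ramp feasibility.

For fixed $\zeta$, the perturbation adds at most $2Nw_0$ to (2) and leaves (3) valid. Jensen's inequality gives $R_T\le\frac52Nw_0+\sum_t2N/w_{t-1}$. ∎

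## 5. GENERATOR SCHEDULING WITH LOOPS: THE LOWER BOUND

### 5.1 A network of levers

Let $r\ge1$, $B=2^r$ and $n=B-1$. For $0\le j,a<B$, let $h_j(a)=(-1)^{\langle j,a\rangle}$, where the inner product is taken between binary expansions. These are the Walsh functions. They are orthogonal, and $h_0$ is constant.

Let $M$ be a positive multiple of $B$. Divide $M$ *main* generators equally among hubs $0,\dots,B-1$. We also regard $h_j$ as a vector in $\{\pm1\}^M$, giving each main generator the sign of its hub. Put
$$X_j(\theta)=\frac1M\sum_{i\text{ main}}h_j(i)\,\theta_i .$$
There are $n$ further *control* generators, whose outputs we call $y_1,\dots,y_n$. Any remaining generators are *spare*.

**Lemma 4.** *Let $N\ge M+n$ and $s_1,\dots,s_n\in(0,1]$. There is a network with $O(n^2)$ lines and exactly $n$ congestible loops for which*
$$K=\{\theta\in[-1,1]^N:\ |X_j(\theta)-s_jy_j|\le s_j/32\text{ for }j=1,\dots,n\}.$$

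**Proof.** Put the spare generators on a bus joined only to the root. Join each hub to the root with susceptance $2M-n$. For each $j\in\{1,\dots,n\}$, add four buses $S_j^\pm,O_j^\pm$ and the following lines:

- unit-susceptance lines from $S_j^\pm$ to the $B/2$ hubs with $h_j(a)=\pm1$;
- unit-susceptance lines $S_j^+O_j^+$, $S_j^-O_j^-$ and $S_j^+S_j^-$;
- lines of susceptance $2/s_j-1$ from $O_j^+$ and from $O_j^-$ to the root.

Place control generator $j$ at $O_j^-$. Only the $n$ lines $S_j^+S_j^-$ are limited, and removing all of them leaves the network connected.

Let $v_a$ be the angle at hub $a$, and put $U_j=\frac1B\sum_ah_j(a)v_a$. Let $2d_j$ be the angle at $S_j^+$ minus that at $S_j^-$, and define $2o_j$ likewise for $O_j^\pm$.

Average the hub equations against $h_j$. By orthogonality, the buses with other indices drop out, leaving
$$(M/B)X_j=2MU_j-d_j .$$
Subtracting the equations at $S_j^+$ and $S_j^-$, and those at $O_j^+$ and $O_j^-$, gives
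$$0=(B+6)d_j-BU_j-2o_j,\qquad -y_j=4o_j/s_j-2d_j .$$
Eliminating $U_j$ and $o_j$ yields
$$(2B+12-B/M-2s_j)\,d_j=X_j-s_jy_j .$$
The flow $2d_j$ on $S_j^+S_j^-$ is thus a fixed positive multiple of $X_j-s_jy_j$. Choose its limit accordingly. ∎

### 5.2 An unpredictable comparator

The comparator must have an unpredictable component in the Walsh directions while staying inside the cube. The next lemma provides this. It is proved in Appendix A.

**Lemma 5.** *Let $H$ be an $L\times L$ matrix with entries $\pm1$ and orthogonal columns. There is a random $Y\in[-1,1]^L$ with $\|HY\|_\infty\le\sqrt L$, together with signs $\xi_j=\xi_j(Y_1,\dots,Y_j)\in\{\pm1\}$, such that*
$$\mathbb E[\xi_j\mid Y_1,\dots,Y_{j-1}]=0\ \text{ for all }j,\qquad\sum_j\mathbb E[\xi_jY_j]\ge L/4 .$$

**Theorem 6.** *Let $N\ge1$, $k\ge0$, $T\ge\Delta$ and all $\Delta_i=\Delta$. There is a network with at most $k$ congestible loops on which, under local settlement, every algorithm has worst-case regret*
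$$\Omega\big(N\Delta\ln(2+n_*)\big)\ \text{ if }\sigma>0,\qquad\Omega\big(N\Delta\sqrt{1+n_*}\big)\ \text{ if }\sigma=0 .$$

**Proof.** *Parameters.* Take the largest $r\ge0$ for which $n=2^r-1$ satisfies
$$n\le\min\{k,T/\Delta,\sqrt N/64\}\ \ (\sigma>0),\qquad n\le\min\{k,T/\Delta,N/4\}\ \ (\sigma=0).$$
If $r=0$, then $n_*$ is bounded by an absolute constant and Theorem 2 suffices. Otherwise $B=2^r\le N/2$, so $M=B\lfloor N/(2B)\rfloor$ lies in $[N/4,N/2]$ and $M+n\le N$.

For $0\le l<r$, *level* $l$ consists of the indices $2^l\le j<2^{l+1}$. Apply Lemma 4 with $s_j=\hat s_l$ on level $l$, where
$$\hat s_l=2^{-l}/32\ \ (\sigma>0),\qquad\hat s_l=2^{-r/2}/5\ \ (\sigma=0).$$
In both cases $\sum_l\hat s_l2^{l/2}\le1/2$.

*Comparator.* For $0\le j'<2^l$ we have $h_{2^l+j'}(a)=h_{2^l}(a)\,h_{j'}(a\bmod2^l)$. We may therefore apply Lemma 5 to each level, using the Walsh matrix of order $2^l$. Do so independently for the different levels. This gives $Y_j$ and $\xi_j$ for $1\le j\le n$, with
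$$\Big\|\sum_{j\text{ in level }l}Y_jh_j\Big\|_\infty\le2^{l/2}.$$
For $0\le l\le r$, put $u^l=\sum_{1\le j<2^l}s_jY_jh_j$. Then $\|u^l\|_\infty\le1/2$. Let $u$ equal $u^r$ on the main generators, $Y_j$ on control generator $j$, and zero on the spare generators. Since $X_j(u)=s_jY_j$, we have $u\in K$.

*Prices.* Let $m=\lceil\Delta/16\rceil$, and divide the first $nm\le T$ slots into $n$ blocks of length $m$. In block $j$, with $j$ in level $l$, the prices at the main generators are
$$\sigma u^l+\xi_jh_j/2,$$
and all other prices are zero. The first term recentres the quadratic cost, as in [1]. After the last block the price is $\sigma u$. Then $u$ minimizes $c_t$, so those slots contribute nonnegative regret. All prices lie in $[-1,1]$.

*Regret in a block.* Let $t$ be a slot of block $j$. Complete the square around $u^l$ and discard the algorithm's nonnegative square terms. Since $\|u^r-u^l\|_2^2\le M\sum_{i\ge2^l}s_i^2$ and $\sum_iY_i^2\le n$, we get
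$$c_t(\theta_t)-c_t(u)\ge\frac M2\,\xi_j\big(s_jY_j-X_j(\theta_t)\big)-\frac\sigma2\Big(M\sum_{i\ge2^l}s_i^2+n\Big).$$

Let $t_j$ be the first slot of the block. The schedule $\theta_{t_j}$ depends only on $Y_1,\dots,Y_{j-1}$, so $\mathbb E[\xi_jX_j(\theta_{t_j})]=0$. The line limit and the ramp limit of control generator $j$ give
$$|X_j(\theta_t)-X_j(\theta_{t_j})|\le s_j\Big(\frac{m-1}\Delta+\frac2{32}\Big)\le\frac{s_j}8 .$$
By Lemma 5, the expected regret over the blocks of level $l$ is therefore at least
$$m2^l\Big[\frac{M\hat s_l}{16}-\frac\sigma2\Big(M\sum_{i\ge2^l}s_i^2+n\Big)\Big].\tag{4}$$

*Summing the levels.* If $\sigma=0$, the sum of (4) is $mMn2^{-r/2}/80=\Omega(N\Delta\sqrt n)$.

If $\sigma>0$, then $\sum_{i\ge2^l}s_i^2\le\hat s_l/16$, so (4) is at least $mM/1024-mn2^l/2$. Since $M\ge N/4\ge1024n^2$, the sum is at least
$$m\Big(\frac{rM}{1024}-\frac{n^2}2\Big)\ge\frac{rmM}{2048}=\Omega(N\Delta r).$$
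By maximality of $r$, we have $n=\Omega(1+n_*)$ when $\sigma=0$ and $r=\Omega(\ln(2+n_*))$ when $\sigma>0$. ∎

The construction uses only the ramp limits of the control generators. Taking $r=1$ and $N\ge4096$, one loop and one slow generator force regret $\Omega(N\Delta)$ even if every other $\Delta_i$ equals $1$. On a radial network, Theorem 2 gives the same fleet regret $O(\Delta+N\rho(T))$.

## 6. GENERATOR SCHEDULING WITH LOOPS: THE ALGORITHM

### 6.1 Averaging over congestion prices

Assume $k\ge1$. For a convex quadratic $Q(\theta)$ and $\nu\in\mathbb R^k$, define
$$D_Q(\nu)=\min_{(\theta,f)\in P}\big[Q(\theta)+\langle\nu,A(\theta,f)\rangle\big],\qquad Z(Q)=\int_{\mathbb R^k}e^{D_Q(\nu)}\,d\nu .$$
Appendix B shows that the integral is finite. Let $\mu_Q$ be the distribution with density $e^{D_Q}/Z(Q)$. When $Q$ is strictly convex, the minimizing $\theta$ is unique, and we call it $\theta_Q(\nu)$. Put
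$$\bar\theta(Q)=\mathbb E_{\nu\sim\mu_Q}\theta_Q(\nu),\qquad V(Q)=\ln Z(Q)-\ln Z(0)-Q^* .$$
The distribution $\mu_Q$ is an exponential mechanism [9] for the dual problem. The use of its mean and log-partition function is related to the entropic barrier [3].

**Lemma 7.** *Let $Q=\frac w2\|\theta\|_2^2+(\text{linear})$ with $w>0$, and let $q=\frac{w'}2\|\theta\|_2^2+(\text{linear})$ with $w'\ge0$. Suppose $\|\nabla q\|_\infty\le\gamma$ on the cube. Let $\omega$ be the difference between the maximum and minimum of $Q$ on the cube. Then:*

*(a) $\bar\theta(Q)\in K$.*

*(b) $\|\bar\theta(Q+q)-\bar\theta(Q)\|_\infty\le2\gamma/w+\gamma\sqrt{N/w}$.*

*(c) $q(\bar\theta(Q))\le(Q+q)^*-Q^*+V(Q+q)-V(Q)+N\gamma^2/(2w)$.*

*(d) $0\le V(Q)\le k+k\ln(1+\omega/k)$, and $V(\alpha Q)\ge V(Q)$ for $\alpha\ge1$.*

The proof is in Appendix B. Scaling both $Q$ and $q$ by a small $\beta$ multiplies the last term of (b) by $\sqrt\beta$. By (c) and (d), the price is of order $k/\beta$, up to a logarithm.

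### 6.2 The scheduling rule

**Theorem 8.** *Every network with $k$ congestible loops admits a deterministic algorithm such that, for all costs allowed in Section 3,*
$$R_T=O\big(N\ln(1+T)+N\Delta\ln(2+n_*)\big)\qquad\text{if }\sigma>0,$$
$$R_T=O\Big(N\sqrt T+N\Delta\sqrt{1+\min\{k\ln(2+T/\Delta),\,N,\,T/\Delta\}}\Big)\qquad\text{if }\sigma=0 .$$

**Proof.** Theorem 2 covers $k=0$, so let $k\ge1$. We use equal weights $w_t$. We analyse three rules, each taking values in $K$, and then combine them. Every estimate holds for an arbitrary price sequence. Steps are measured in the maximum norm.

*Moving average.* Play $\theta_t^{\rm av}=\frac1{4\Delta}\sum_{s=1}^{4\Delta}z_{t-s}$, where $z_s=0$ for $s\le0$. Each step is at most $1/(2\Delta)$. Since $F_t^*-F_{t-1}^*\ge c_t(z_t)$, the excess satisfies
$$\delta_t^{\rm av}\le2\sqrt N\,\|\theta_t^{\rm av}-z_t\|_2\le2\sqrt N\sum_{s=t-4\Delta+1}^t\|z_s-z_{s-1}\|_2 .$$
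Lemma 1(b) now gives, for every $\tau\le T$,
$$\sum_{t=1}^\tau\delta_t^{\rm av}\le16N\Delta\sum_{t=1}^\tau\frac1{w_{t-1}}.\tag{5}$$

*Leader.* Play $z_{t-1}$. By (3), the excess is at most $2N/w_{t-1}$. By Lemma 1(b), the step from slot $t$ to slot $t+1$ is at most $1/(2\Delta)$ once $w_{t-1}\ge4\Delta\sqrt N$.

*Smoothed leader.* Suppose $w_0\ge128\Delta$. Put
$$\beta_t=\frac{w_t}{1024N\Delta^2},\qquad Q_t=\beta_tF_t,\qquad V_t=V(Q_t),$$
and play $\theta_t^{\rm sm}=\bar\theta(Q_{t-1})$.

We have $Q_t-Q_{t-1}=\beta_{t-1}c_t+(\sigma\beta_t/w_t)F_t$. On the cube, $\|\nabla F_t\|_\infty\le w_t+t$, so this difference has gradient at most $4\beta_t$. The curvature of $Q_{t-1}$ is $\beta_{t-1}w_{t-1}\ge\beta_tw_t/4$. By Lemma 7(b), each step is at most
$$\frac{32}{w_t}+8\sqrt{\frac{N\beta_t}{w_t}}\le\frac1{4\Delta}+\frac1{4\Delta}=\frac1{2\Delta}.$$

Next apply Lemma 7(c) with $Q=Q_{t-1}$ and $q=\beta_{t-1}c_t$. Part (d) gives $V(\beta_{t-1}F_t)\le V_t$, so
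$$\delta_t^{\rm sm}\le\frac{2N}{w_{t-1}}+\frac{V_t-V_{t-1}}{\beta_{t-1}}.$$
Summing by parts and using $V_\tau\ge0$, we obtain for $0\le\tau<T$
$$\sum_{t=\tau+1}^T\delta_t^{\rm sm}\le\sum_{t=\tau+1}^T\frac{2N}{w_{t-1}}+\frac{V_T}{\beta_T}+\sum_{t=\tau+1}^TV_t\Big(\frac1{\beta_{t-1}}-\frac1{\beta_t}\Big).\tag{6}$$
The function $F_t$ varies by at most $N(w_t/2+2t)$ on the cube. Hence (d) also gives
$$V_t\le k+k\ln\Big(1+\frac{w_t(w_t+t)}{k\Delta^2}\Big).\tag{7}$$

*Linear generation costs.* For $\sigma=0$ the weight is a constant $w$, and we use one rule throughout.

- The moving average with $w=\sqrt{\Delta T}$ has regret $O(N\Delta\sqrt{T/\Delta})$, by (2) and (5).
- The leader with $w=4\Delta\sqrt N+\sqrt T$ has regret $O(N\sqrt T+N\Delta\sqrt N)$.
- For the smoothed leader, put $\Lambda=\ln(2+T/\Delta)$ and $w=128\Delta\sqrt{k\Lambda}+\sqrt T$. Then (7) gives $V_T=O(k\Lambda)$, and the last sum in (6) vanishes. The regret is $O(N\sqrt T+N\Delta\sqrt{k\Lambda})$.

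The best of the three proves the claim.

*Quadratic generation costs.* For $\sigma>0$, take $w_0=128\Delta$. Start with the moving average and pass gradually to a second rule $\theta'_t$ after slot $\tau$:
$$\theta_t=(1-\alpha_t)\theta_t^{\rm av}+\alpha_t\theta_t',\qquad\alpha_t=\min\Big\{1,\frac{(t-\tau)^+}{4\Delta}\Big\}.$$
Suppose the second rule has steps of at most $1/(2\Delta)$ from slot $\tau+1$ onward. Then the blend has steps of at most $\frac1{2\Delta}+\frac2{4\Delta}=\frac1\Delta$.

In each transition slot, its cost exceeds that of $\theta'_t$ by at most $4N$, and there are at most $4\Delta$ such slots. Writing $\delta'_t$ for the excess of the second rule, (2) and (5) give
$$R_T\le O\big(N\Delta\ln(2+\tau/\Delta)\big)+\sum_{t=\tau+1}^T\delta_t'.\tag{8}$$
The sum is empty if $\tau\ge T$. We choose $\tau$ according to which quantity attains $n_*$.

If $n_*=T/\Delta$, take $\tau=T$. If $n_*=N$, pass to the leader at $\tau=\lceil4\Delta\sqrt N/\sigma\rceil$. The sum in (8) is then $O(N\ln(1+T))$.

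If $n_*=k$, pass to the smoothed leader at $\tau=k^2\Delta$. Put $v_t=w_t/\Delta\ge128$, so that $1/\beta_t=1024N\Delta/v_t$. Since $t\le w_t/\sigma$, (7) gives $V_t=O(k\ln v_t)=O(k\sqrt{v_t})$. Also $v_t\le2v_{t-1}$, so
$$\sqrt{v_t}\Big(\frac1{v_{t-1}}-\frac1{v_t}\Big)\le3\Big(\frac1{\sqrt{v_{t-1}}}-\frac1{\sqrt{v_t}}\Big).$$
The last two terms of (6) therefore total $O(kN\Delta/\sqrt{v_\tau})$. This is $O(N\Delta)$ because $v_\tau\ge\sigma k^2$. The first term of (6) is $O(N\ln(1+T))$, and (8) completes the proof. ∎

Theorems 2, 6 and 8 together give the main result.

**Corollary 9.** *Fix $\sigma\in(0,1]$. Let all $N$ generators have ramp time $\Delta\le T$, and use local settlement. The supremum of the minimax regret over networks with at most $k$ congestible loops is*
$$\Theta\Big(N\ln(1+T)+N\Delta\ln\big(2+\min\{k,N,T/\Delta\}\big)\Big).$$
*For $\sigma=0$, the supremum over all networks is $\Theta\big(N\sqrt T+N\Delta\sqrt{\min\{N,T/\Delta\}}\big)$.*

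The first formula also holds if $k$ counts all independent cycles of the network. That count is at least the number of congestible loops, and it is $O(n^2)$ for the network of Lemma 4.

## 7. CONCLUSIONS AND FUTURE WORK

In the microgrid of [10], neither the product of ramp time and $\log T$ nor the dependence on the slowest generator is necessary. On meshed networks with local settlement, both can be. For quadratic costs and $k,N\ge T/\Delta$, the worst-case regret per generator is $\Theta(\Delta\log(2+T/\Delta))$. Corollary 9 describes the whole transition between these regimes.

Several limitations remain. The hard networks have carefully tuned susceptances and limits, so they describe the worst case and not a typical grid. The smoothed leader needs a $k$-dimensional log-concave integral, whose computational cost we have not studied. For linear generation costs and a prescribed $k$, our bounds can differ by a factor of order $\sqrt{\log(2+T/\Delta)}$. We do not know whether that factor is needed.

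## APPENDIX

## A. THE UNPREDICTABLE COMPARATOR

We show that the admissible vectors fill a large volume. A uniformly chosen one then has large entropy, which keeps its coordinates away from their conditional medians.

**Proof of Lemma 5.** Let $Y$ be uniform on
$$\mathcal B=\{y\in[-1,1]^L:\ \|Hy\|_\infty\le\sqrt L\}.$$
Vaaler's theorem [12] states that every $L$-dimensional linear subspace of $\mathbb R^d$ meets $[-1,1]^d$ in $L$-dimensional volume at least $2^L$. The map $y\mapsto(y,Hy/\sqrt L)$ multiplies all lengths by $\sqrt2$ and sends $\mathcal B$ onto such a section. Hence $\operatorname{vol}\mathcal B\ge2^{L/2}$.

Let $m_j$ be the conditional median of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and put $\xi_j=\operatorname{sign}(Y_j-m_j)$, breaking ties arbitrarily. The conditional law has a density, so $\xi_j$ is conditionally fair. It follows that
$$a_j:=\mathbb E[\xi_jY_j]=\mathbb E|Y_j-m_j|.$$

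A real random variable with mean absolute value $a$ has differential entropy at most $\ln(2\mathrm ea)$, the value for the Laplace law. Write $\operatorname{Ent}$ for differential entropy and $\bar a$ for the average of the $a_j$. The chain rule and concavity of the logarithm give
$$\frac L2\ln2\le\sum_j\operatorname{Ent}(Y_j\mid Y_1,\dots,Y_{j-1})\le\sum_j\operatorname{Ent}(Y_j-m_j)\le L\ln(2\mathrm e\bar a).$$
Thus $\bar a\ge\sqrt2/(2\mathrm e)>1/4$. ∎

## B. AVERAGING OVER CONGESTION PRICES

Feasibility comes from integration by parts. Stability comes from Prékopa's theorem [11]: if $G(\alpha,\nu)$ is jointly concave, then $\ln\int e^{G(\alpha,\nu)}d\nu$ is concave in $\alpha$ on any interval where the integral is finite.

**Proof of Lemma 7.** Each line of $J$ lies on a cycle that contains no other line of $J$. Sending small flows around these cycles, with $\theta=0$, shows that $A(P)$ contains a neighbourhood of the origin. Hence $D_0(\nu)\le-\epsilon_0\|\nu\|_2$ for some $\epsilon_0>0$. Since $D_Q-D_0$ is bounded, $e^{D_Q}$ decays exponentially and $Z(Q)$ is finite.

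The function $D_Q$ is concave and Lipschitz, and it attains its maximum at some $\nu^*$. By (1) and the minimax theorem, $D_Q(\nu^*)=Q^*$. Below, $\mathbb E$ denotes expectation under $\mu_Q$.

**(a)** For almost every $\nu$, the function $D_Q$ is differentiable, and its gradient is the value of $A$ at any minimizer. So $(\theta_Q(\nu),\nabla D_Q(\nu))$ lies in the compact convex set
$$\{(\theta,A(\theta,f)):\ (\theta,f)\in P\}.$$
Its mean lies there too. Since $\int\nabla e^{D_Q}\,d\nu=0$, the mean is $(\bar\theta(Q),0)$. Now apply (1).

**(c)** By Lemma 1(a), for every $\nu$,
$$D_{Q+q}(\nu)-D_Q(\nu)\ge q(\theta_Q(\nu))-\frac{N\gamma^2}{2w}.\tag{9}$$
Jensen's inequality, applied to the exponential and then to $q$, gives
$$\ln\frac{Z(Q+q)}{Z(Q)}=\ln\mathbb E\,e^{D_{Q+q}-D_Q}\ge q(\bar\theta(Q))-\frac{N\gamma^2}{2w}.$$
This is (c), by the definition of $V$.

**(b)** As a minimum of affine functions, $D_{Q+\alpha q}(\nu)$ is jointly concave in $(\alpha,\nu)$. By Prékopa's theorem, $\ln Z(Q+\alpha q)$ is concave on $[0,1]$. Also $D_{Q+\alpha q}\le D_Q+\alpha q(\theta_Q)$. Thus, for $0<\alpha\le1$,
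$$\ln\frac{Z(Q+q)}{Z(Q)}\le\frac1\alpha\ln\frac{Z(Q+\alpha q)}{Z(Q)}\le\frac1\alpha\ln\mathbb E\,e^{\alpha q(\theta_Q)}.$$
The right side tends to $\mathbb E\,q(\theta_Q)$ as $\alpha\to0$. Together with (9), this bounds the relative entropy:
$$\mathrm{KL}(\mu_Q\,\|\,\mu_{Q+q})=\mathbb E[D_Q-D_{Q+q}]+\ln\frac{Z(Q+q)}{Z(Q)}\le\frac{N\gamma^2}{2w}.$$

By Pinsker's inequality, the two densities are within $\gamma\sqrt{N/w}$ in $L^1$. Every coordinate of $\theta_Q$ lies in $[-1,1]$, so changing the distribution moves each coordinate of the mean by at most this amount. Changing the integrand from $\theta_Q$ to $\theta_{Q+q}$ adds at most $2\gamma/w$, by Lemma 1(c).

**(d)** The minimum of a sum is at least the sum of the minima, so $D_Q(\nu^*+\nu)\ge Q^*+D_0(\nu)$. Exponentiating and integrating gives $V(Q)\ge0$.

For the upper bound, every $\epsilon\in(0,1]$ satisfies
$$D_Q(\nu)-Q^*\le\min\{0,\ \omega+D_0(\nu)\}\le\epsilon\omega+D_0(\epsilon\nu),$$
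because $D_0$ is positively homogeneous. Therefore $V(Q)\le\epsilon\omega+k\ln(1/\epsilon)$. Take $\epsilon=k/(k+\omega)$.

Finally, for $\alpha\ge1$, concavity of $D_Q$ gives
$$D_{\alpha Q}(\alpha\nu^*+\nu)-\alpha Q^*=\alpha\big[D_Q(\nu^*+\nu/\alpha)-Q^*\big]\ge D_Q(\nu^*+\nu)-Q^* .$$
Exponentiating and integrating yields $V(\alpha Q)\ge V(Q)$. ∎
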